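# Iterated correlation of correlations: a polynomial bound on the number of iterations for noisy data

Claude

*Autonomous unpublished manuscript*

## Summary

The correlation of correlations measures the similarity of two genes by correlating their rows in the correlation matrix. Iterating this operation on the full rows gives the clustering algorithm CONCOR. In practice it quickly reaches a matrix with entries ±1, which splits the genes into two groups. We prove a finite-time guarantee in every dimension. Take any bounded expression matrix with $n\ge3$ samples and $p$ genes, and add independent Gaussian noise of standard deviation $\sigma\le1$. With probability at least $1-\delta$, CONCOR enters a phase of doubly exponential convergence to a two-group split within $O\{\min(n,p)^3\log(np/\sigma\delta)\}$ iterations. The same bound holds for Gaussian data with any correlation matrix whose eigenvalues are at least $\sigma^2$. The logarithmic dependence on $p/\sigma$ is necessary already for $n=3$.

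**Keywords:** CONCOR; correlation of correlations; clustering; gene module; smoothed analysis

## 1. Introduction

Hu and Zhao (2016) proposed *CCor*, which compares two genes through their correlations with the other genes. They found that it can widen the gap between within-module and between-module similarities. This raises the question of what repeated application does, and how many repetitions are needed to complete the separation.

The iterated procedure goes back to McQuitty (1968) and Breiger et al. (1975), and underlies the association plots of Chen (2002). It converges quadratically once it is near a two-group split (Kruskal, 1977; Alhajj Hassan, 2026b). Global convergence has been proved for $p=3$ (Alhajj Hassan, 2026a) and $p=4$ (Cheng et al., 2026). Experiments up to $p=2000$ show small iteration counts, and Alhajj Hassan (2025) notes that no bound on these counts is available.

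Some inputs never reach a split, because the iteration has other fixed points (Schwartz, 1977). Expression data, however, contain noise. We therefore use the smoothed analysis of Spielman and Teng (2004), in which an arbitrary input is slightly perturbed. We bound the number of iterations by a quantity polynomial in the sample size and logarithmic in the number of genes. No module structure or eigenvalue gap is assumed.

Section 2 defines the iteration, Section 3 states the results, and Section 4 discusses related work and limitations. Proofs are in the Supplementary Materials.

## 2. Model

### 2.1 The iteration

Let $X$ be an $n\times p$ expression matrix and $R_0$ the sample correlation matrix of its columns. Let $R_{k+1}$ be the matrix of Pearson correlations between the rows of $R_k$. All $p$ entries of each row are used, whereas $CCor_{ij}$ omits entries $i$ and $j$. A *sign matrix* is $ss^T$, where $s\in\{-1,1\}^p$ contains both signs. Sign matrices are fixed points.

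### 2.2 Geometric form

Write $R=(x_i\cdot x_j)$ with unit vectors $x_i$, and let $C$ be the covariance matrix of these $p$ vectors. One step is
$$x_i\longmapsto x_i'=C^{1/2}x_i/|C^{1/2}x_i|.\tag{1}$$
Up to normalization, the vectors thus stay fixed while the inner product changes. The iteration becomes a map on positive definite matrices, as in Cheng et al. (2026).

## 3. Theoretical Results

**THEOREM 1:** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$, $p\ge2$ and $\sigma,\delta\in(0,1]$. Let $X=X^0+\sigma N$, where $X^0$ is any matrix with entries in $[-1,1]$ and $N$ has independent standard normal entries. Put*
$$r=\min(n-1,p),\qquad k=\Big\lceil c_0\,r^3\log\frac{np}{\sigma\delta}\Big\rceil .$$
*With probability at least $1-\delta$, all iterates are defined and there is a sign matrix $ss^T$ such that*
$$\|R_{k+j}-ss^T\|_{\max}\le 2^{-2^j}\quad\text{for all }j\ge0.$$

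The Gaussian model of Hu and Zhao is covered whenever its correlation matrix is nonsingular.

**COROLLARY 1:** *With a larger $c_0$, the same conclusion holds if the rows of $X$ are independent $N(0,W)$, where $W$ is any correlation matrix with smallest eigenvalue at least $\sigma^2$.*

To see this, write $X=X^0+\sigma N$, where $X^0$ has rows $N(0,W-\sigma^2I)$. With probability at least $1-\delta/2$, its entries are at most $(2np/\delta)^{1/2}$ in absolute value. Condition on $X^0$ and rescale.

Letting $\delta\to0$ also shows that the iteration converges to a sign matrix for Lebesgue-almost every $X$ with $n\ge3$ and $p\ge2$.

**THEOREM 2:** *There are absolute constants $c_1,c_2>0$ with the following property. For $n=3$ and each $p\ge3$, there is an $X^0$ as in Theorem 1 such that, for each $\sigma\in(0,1]$, with probability at least $1/2$,*
$$\min_s\|R_j-ss^T\|_{\max}\ge1/4\quad\text{for all }0\le j\le c_1\log(p/\sigma)-c_2 .$$

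The proof of Theorem 1 rests on three facts. First, the map on inner products is injective. Second, in every rank at least two it expands a weighted volume by at least 1%. Third, an orbit can occupy only a limited volume while its numerical rank stays constant. Few inputs can therefore keep a numerical rank above one for long.

## 4. Discussion

Proving convergence of almost all orbits by an expanding density is an idea of Rantzer (2001). Our injectivity argument follows the derivation of the weak axiom of revealed preference from a negative definite Slutsky matrix (Kihlstrom et al., 1976). Chen (2002) studied the rank reduction of CONCOR. For $p=4$, Cheng et al. (2026) used separation from the all-ones matrix and quadratic decay of small eigenvalues. Arthur et al. (2011) proved a smoothed polynomial bound for $k$-means by different methods.

Our results have several limitations. We do not claim that the factor $r^3$ is sharp, and the constant $c_0$ is too large for a practical stopping rule. The theorems bound the time needed to reach a split, but do not identify the split. Finally, the proof does not cover the iteration in which entries $i$ and $j$ are omitted.

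## Supplementary Materials

### Appendix A. Injectivity and the Jacobian

A *configuration* is a finite family of unit vectors $x_i\in\mathbb R^d$ with positive weights summing to one. Write $E$ for the weighted average, and set
$$m=Ex,\quad y=x-m,\quad C=Eyy^T,\quad t=\operatorname{tr}C=1-|m|^2,$$
$$w=|C^{1/2}x|,\quad \rho=\operatorname{tr}C^{1/2},\quad h=x\cdot y=t-m\cdot y=(t+|y|^2)/2 .$$
Primes denote values after step (1). Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$.

**LEMMA 1:** *If $w>0$ at every point, then $\rho'\ge E(h/w)$.*

*Proof.* Let $\omega=C^{-1/2}y$, using the generalized inverse. Then $x'\cdot\omega=h/w$. Also $\operatorname{Cov}(x',\omega)=C'^{1/2}U$ for a contraction $U$, so its trace is at most $\rho'$. ∎

Suppose $C>0$. Give matrices the inner product $\langle A,A'\rangle=E(Ay\cdot A'y)$. Let $\mathcal W$ be the symmetric matrices orthogonal to $I$, and $L^2_0$ the mean-zero functions on the configuration. Define $F,G:\mathcal W\to L_0^2$ by $FA=x\cdot Ay$ and $GA=m\cdot Ay$. Their operator norms are at most $1$ and $|m|<1$, respectively. Put
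$$g(\mu)=\frac{1+\mu}{2\sqrt\mu},\qquad \Gamma=\prod_{a<b}g(\lambda_b/\lambda_a),\qquad k_d=2^{d(d-1)/2-1},$$
$$\Delta=\det\{I-\tfrac12(F+G)F^*\},\qquad J=k_d2^d\,\Gamma\Delta .$$

Fix nonzero vectors $z_i$ and weights. A positive definite $Q=B^TB$ determines the configuration $x_i=Bz_i/|Bz_i|$. Step (1) is the map
$$\Phi(Q)=B^TCB=Q\operatorname{Cov}\{z/(z^TQz)^{1/2}\}\,Q .$$
This map is homogeneous of degree one. If $C>0$ for every $Q$, it therefore acts on the space $\mathcal P_d$ of positive definite matrices modulo scalars. We give $\mathcal P_d$ its volume invariant under changes of basis.

**LEMMA 2:** *If $C>0$ for every $Q$, then $\Phi$ is injective on $\mathcal P_d$ and has Jacobian $J$.*

*Proof.* In a basis where $Q=I$,
$$D\Phi(A)=AC+CA-\tfrac12E\{(x^TAx)(xy^T+yx^T)\}.$$
Define $\mathcal B$ by $\langle\mathcal BA,A'\rangle=\operatorname{tr}\{A'D\Phi(A)\}$. Then $\mathcal BI=I$. Since $x^TAx=(x+m)\cdot Ay+m^TAm$, the compression of $\mathcal B$ to $\mathcal W$ is
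$$\mathcal B_0=2I-F^*(F+G).$$
Its quadratic form is positive definite. The map $A\mapsto(AC+CA)/2$ has determinant $\Gamma(\det C)^{(d+1)/2}$. The invariant density is $(\det Q)^{-(d+1)/2}$, so the Jacobian is $\Gamma\det\mathcal B_0=J$.

Now suppose $\Phi(Q_0)$ is proportional to $\Phi(Q_1)$. Rescale $Q_1$ so that $\Lambda=Q_0^{-1}-Q_1^{-1}$ satisfies $\operatorname{tr}\Lambda\Phi(Q_0)=0$. Set $Q_s^{-1}=Q_0^{-1}-s\Lambda$ and $f(s)=\operatorname{tr}\Lambda\Phi(Q_s)$, so that $f(0)=f(1)=0$.

At a zero of $f$, change basis so that $Q_s=I$. Then $\Lambda\in\mathcal W$ and $f'(s)=\langle\mathcal B_0\Lambda,\Lambda\rangle$. If $\Lambda\neq0$, the derivative is positive at every zero, so $f$ cannot have two zeros. Hence $\Lambda=0$. ∎

### Appendix B. Volume expansion

**PROPOSITION 1:** *Every configuration with $d\ge2$ and $C>0$ satisfies*
$$\Pi:=J\,(\rho'/\rho)^{2d}\ge1.01 .$$

#### B.1 Moment bounds

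Work in an eigenbasis of $C$, and put
$$\mu_a=\lambda_a/\lambda_1,\quad T=\sum\mu_a,\quad \ell=\sum\mu_a^2/T,\quad u_a=\mu_am_a^2,\quad u=\sum u_a,$$
$$\psi=\Big(T\Big/\sum\sqrt{\mu_a}\Big)^2,\qquad\Omega=\Gamma\psi^d,$$
$$\nu_0=\frac{Ew^2}{\lambda_1}=t\ell+u,\qquad \nu_1=\frac{E|y|^2w^2}{t\lambda_1},\qquad e=4(\nu_0^{-1/2}+\nu_1^{-1/2})^{-2}.$$
Apply Jensen's inequality to each part of $h=(t+|y|^2)/2$ in Lemma 1. This gives $(\rho'/\rho)^2\ge\psi/e$, so
$$\Pi\ge k_d2^d\,\Omega\Delta/e^d.\tag{2}$$
Next apply Jensen's inequality to $x^T(I-C/\lambda_1)x$ with weights $h/t$. Since $E(hx)=tm-Cm$,
$$e\le\sqrt{\nu_0\nu_1}\le\frac{\nu_0+\nu_1}2\le1-\sum_am_a^2(1-\mu_a)(1-\mu_a/T)^2.\tag{3}$$
The right side is at most $t+3u$. Hence $\nu_1\le t(2-\ell)+5u$.

Let $B$ be the symmetric part of $2I-(F+G)F^*$ on $L_0^2$. Then
$$\langle B\varphi,\varphi\rangle=2|\varphi|^2-\tfrac32|F^*\varphi|^2-\tfrac12|G^*\varphi|^2+\tfrac12|(F-G)^*\varphi|^2.\tag{4}$$
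Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant. The next lemma therefore gives $\Delta\ge\det(B/2)$.

**LEMMA 3:** *Every eigenvalue of $B$ is at least*
$$\min\Big[\tfrac12,\ t\big(\tfrac12+\tfrac{3\mu_d}{2T}\big)+u\min\big\{\tfrac2T,\ \tfrac12+1.4\min(\mu_d,0.23)\big\}\Big].$$

*Proof.* Identify a matrix $A$ with the vector field $Ay$. With $E_{ab}$ the matrix units, an orthonormal basis consists of the $E_{aa}/\sqrt{\lambda_a}$ and, for $a<b$,
$$S_{ab}=\frac{E_{ab}+E_{ba}}{\sqrt{\lambda_a+\lambda_b}},\qquad O_{ab}=\frac{\lambda_aE_{ab}-\lambda_bE_{ba}}{\sqrt{\lambda_a\lambda_b(\lambda_a+\lambda_b)}}.$$
The orthogonal complement of $\mathcal W$ is spanned by $I/\sqrt t$ and the $O_{ab}$. The vectors $F^*\varphi$ and $G^*\varphi$ are the projections of $\varphi x$ and $\varphi m$ on $\mathcal W$.

Let $\alpha_b=E(\varphi y_b)/\sqrt{\lambda_b}$ and $\tilde m_a=\sqrt{\mu_a}\,m_a$. We have the following components.

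- The constant part of $\varphi x$ has squared norm $\sum\lambda_b\alpha_b^2\ge t\mu_d|\alpha|^2/T$.
- The projection of $\varphi m$ on all fields $Ay$ has squared norm $(1-t)|\alpha|^2$.
- Both fields have squared component $(\tilde m\cdot\alpha)^2/T$ along $I/\sqrt t$.
- Along $O_{ab}$, the component of $\varphi m$ is $o=(\tilde m_a\alpha_b-\tilde m_b\alpha_a)/\sqrt{\mu_a+\mu_b}$. That of $\varphi x$ is $o+\vartheta o'$, where $o'$ is the component of $\varphi y$ along $S_{ab}$, $\vartheta^2=(1-\varrho)^2/(4\varrho)$ and $\varrho=\mu_b/\mu_a$.

In (4), the pair $(a,b)$ thus contributes at least
$$\tfrac12o^2+\tfrac32(o+\vartheta o')^2+\tfrac12o'^2\ge\Big(\frac12+\frac3{2+6\vartheta^2}\Big)o^2\ge f(\varrho)(\tilde m_a\alpha_b-\tilde m_b\alpha_a)^2,$$
where $1/\{2f(\varrho)\}=1/(1+3\varrho)+\varrho^2/(3+\varrho)$. The last step uses $\mu_a+\mu_b\le1+\varrho$.

For $\varrho\le0.23$ we have $f\ge\frac12+1.4\varrho$, because $\varrho(1+3\varrho)(1+2.8\varrho)\le0.2(3+\varrho)$. Since $1/f$ is convex and $f(1)=1$, also $f\ge0.822$ on $[0.23,1]$.

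The other contributions to (4) total at least
$$\tfrac12(|\varphi|^2-|\alpha|^2)+t\big(\tfrac12+\tfrac{3\mu_d}{2T}\big)|\alpha|^2+2(\tilde m\cdot\alpha)^2/T.$$
Lagrange's identity and $|\tilde m|^2=u$ finish the proof. ∎

Below, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $Y=2d-\frac98\|F+G/3\|^2$.

**LEMMA 4:** *We have*
$$\|F+G/2\|^2\le d-1+\tfrac14\sum_am_a^2(T/\mu_a-\mu_a/T).\tag{5}$$
*Moreover, there are real numbers $q_{ab}$ such that*
$$Y\ge t\Big\{\frac{d+3}2+\frac{3(T-1)}8\Big\}+\sum_au_a\Big\{\frac32+\frac1{2T}+\sum_{b\ne a}\frac{3q_{ab}^2+1}{2(\mu_a+\mu_b)}\Big\},\tag{6}$$
$$\nu_1-\nu_0=\frac2T\sum_{a\ne b}u_a\mu_b(q_{ab}-1).\tag{7}$$

*Proof.* Up to a constant, $(F+G/2)A$ equals $x^TA(x-m/2)$. Sum the variance of this function over the symmetric basis elements. By Cauchy–Schwarz, the sum is at most
$$\sum_{a,b}\frac{\operatorname{Var}\{x_a(x_b-m_b/2)\}}{\lambda_b}=\sum_b\Big(1+\frac{tm_b^2}{4\lambda_b}-\lambda_b-m_b^2\Big).$$
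Subtracting the contribution $u/(4T)$ of $I/\sqrt t$ gives (5).

Summing over the full basis and removing the complement of $\mathcal W$ gives
$$\|F\|^2=d-t-\frac uT-\sum_{a<b}E(x\cdot O_{ab}y)^2,$$
$$\|G\|^2=d(1-t)-\frac uT-\sum_{a\ne b}\frac{u_a}{\mu_a+\mu_b}.$$
Since $E|y|^4=t^2+4m^TCm$,
$$\|F-G\|^2=\sum_{a,b}\frac{2Ey_a^2y_b^2}{\lambda_a+\lambda_b}-\frac{E|y|^4}t\ge(T-1)(t+4u/T).\tag{8}$$

When $m_a\ne0$, define $q_{ab}$ by
$$m_a(q_{ab}-1)=(\lambda_a-\lambda_b)E(y_ay_b^2)/(\lambda_a\lambda_b).$$
Otherwise put $q_{ab}=1$. Bessel's inequality for the functions $y_a$ and $y_b$ gives
$$E(x\cdot O_{ab}y)^2\ge(u_aq_{ab}^2+u_bq_{ba}^2)/(\mu_a+\mu_b).$$
Now (6) follows from $Y=2d-\frac32\|F\|^2-\frac12\|G\|^2+\frac38\|F-G\|^2$.

Finally, $|x|=1$ gives $E(y_aw^2)=\sum_b(\lambda_b-\lambda_a)E(y_ay_b^2)$. Together with $|y|^2=t-2m\cdot y$, this proves (7). ∎

#### B.2 Choice of constants

Put $\eta=s^2=(T-1)/(d-1)$. Concavity of the square root gives
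$$\psi\ge\psi_0(T):=\Big\{\frac{1+(d-1)s^2}{1+(d-1)s}\Big\}^2\ge\max\Big\{\frac4{(1+\sqrt d)^2},\frac Td\Big\}.$$
For $d\le5$, the function $\psi_0$ increases on $T\ge1.4$. On $(0,1]$, $\log g(\mu)$ is convex both in $\mu$ and in $\log\mu$. Hence
$$\Gamma\ge g(\eta)^{d-1},\qquad\Gamma\ge\Gamma_0(\mu_d):=g(\mu_d)\,g(\sqrt{\mu_d})^{2(d-2)}.$$
The function $\sqrt{\psi_0}$ is convex in $s$, and its tangent at $s=1/2$ yields
$$\Omega\ge\Big\{\frac{3d+1+(d-1)^2s}{(d+1)^2}\Big\}^{2d}\Big(\frac{1+s^2}{2s}\Big)^{d-1}.$$
The right side is convex in $\log s$. For $d=3,4,5,6$, its minimum exceeds $0.275$, $0.11$, $0.038$ and $0.011$, respectively.

These inequalities give the lower bounds $\psi_-$ and $\Omega_-$ in Table 1. The last two columns are derived in B.3 and B.4.

**Table 1.** Constants for $d=3,4,5$. Here $\chi=(d-1)(\beta-\frac12)$, with $\beta$ defined below, and $\zeta$ is truncated above at 1.8.

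| $d$ | $T$ | $c$ | $\beta_+$ | $\psi_-$ | $\Omega_-$ | $\zeta$ | I: $\Pi\ge$ | II: $\log\Pi\ge$ |
|---|---|---|---|---|---|---|---|---|
| 3 | 1–1.5 | 1.4 | .75 | .5358 | .275 | 1.633+.6χ | 1.02 | .04 |
| 3 | 1.5–1.65 | 1.4 | .75 | .5625 | .275 | 1.557+.6χ | 1.11 | .04 |
| 3 | 1.65–1.8 | 1.4 | .75 | .594 | .275 | 1.492+.6χ | 1.10 | .03 |
| 3 | 1.8–1.95 | .75 | .75 | .631 | .287 | 1.434+.6χ | 1.07 | .03 |
| 3 | 1.95–2.2 | .68 | .8 | .672 | .323 | 1.352 | 1.03 | .08 |
| 3 | 2.2–3 | .5 | .8 | .744 | .41 | 1.166 | 1.05 | .10 |
| 4 | 1–1.95 | 1.4 | .7 | 4/9 | .11 | 1 | 1.02 | .3 |
| 4 | 1.95–2.3 | .65 | .7 | .526 | .11 | .96 | 1.07 | .8 |
| 4 | 2.3–3 | .5 | .7 | .597 | .135 | .96 | 1.4 | .8 |
| 4 | 3–4 | 0 | .5 | .75 | .316 | .875 | 1.1 | – |
| 5 | 1–1.95 | 1.4 | .6 | .381 | .038 | .49 | 1.2 | 1 |
| 5 | 1.95–3 | .5 | .6 | .437 | .038 | .49 | 1.08 | 1 |
| 5 | 3–5 | 0 | .5 | .6 | .077 | .49 | 1.2 | – |

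For $d=2$ take $(c,\beta_+)=(1.4,0.822)$, and for $d\ge6$ take $(0,0.5)$. Define
$$\beta=\min(\beta_+,\ \tfrac12+c\mu_d,\ 2/T),\qquad v=\begin{cases}\nu_0,&c=1.4,\\ t+u,&\text{otherwise.}\end{cases}$$
Then $\nu_0\le v\le t+u\le1$ and $\nu_1\le5v$.

Lemma 3 gives $B\succeq\min(\frac12,\beta v)I$. If $c\neq1.4$, this holds because $c\le3/(2T)$. If $c=1.4$, we need $T+3\mu_d\ge2\beta\sum\mu_a^2$. For $d\ge3$ this follows from
$$\mu_b(1+2.8\mu_d)\le\{T-1-(d-2)\mu_d\}(1+2.8\mu_d)\le1\qquad(b\ge2).$$
For $d=2$ it reads $1+4\eta\ge2\beta(1+\eta^2)$, which holds on $[0,1]$.

#### B.3 Case I: $d\ge3$ and $\beta v\le1/2$

Let $\gamma=\beta v$. Since $2I-B\preceq\frac98(F+G/3)(F+G/3)^*$, the eigenvalues $b_i\ge\gamma$ of $B$ satisfy $\sum(2-b_i)_+\le2d-Y$.

Under these constraints, $\prod(b_i/2)$ is smallest when all but one of the $b_i$ equal $\gamma$ or $2$. The minimum is a convex, piecewise linear function of $Y$. One of its linear pieces gives
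$$2^d\Delta\ge\gamma^{d-1}\{Y-(d-1)\gamma\}.$$
Put $\xi=\nu_1/v\le5$ and $\mathcal E(\xi)=4\xi/(1+\sqrt\xi)^2$, so that $e\le v\mathcal E(\xi)$. We will show
$$Y/v-(d-1)\beta\ge\zeta\,\mathcal E(\xi)^d.\tag{9}$$
By (2), this implies
$$\Pi\ge k_d\,\zeta\,\Omega\beta^{d-1}.\tag{10}$$

**A family of linear bounds.** For $0\le\kappa\le6$, subtract $\kappa/2$ times (7) from (6) and minimize over the $q_{ab}$. Use also $\sum_{b\ne a}(\mu_a+\mu_b)^{-1}\ge(d-1)^2/(T+d-2)$. The left side of (9) is then at least $M_\kappa+\kappa(\xi-1)/2$, where
$$M_\kappa=\min\Big\{M^*,\ \pi_d+\kappa\big(1-\tfrac\kappa6\big)\big(1-\tfrac1T\big)+\tfrac{\kappa^2}{36}Z-\chi\Big\},$$
$$\pi_d=\frac32+\frac1{2T}-\frac{(d-1)(T-1)}{2(T+d-2)},\qquad Z=\min_a\frac6{T^2}\sum_{b\ne a}\mu_b\{T-\mu_b(\mu_a+\mu_b)\}.$$
Here $M^*+(d-1)\beta$ is the coefficient of $t$ in (6), divided by $\ell$ when $c=1.4$. In particular, $M^*\ge2+3(T-1)/8-\chi$.

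Clearly $Z\ge0$. When $c>0$, put $\mu=(\beta-\frac12)/c\le\mu_d$.

- If $T\le2$, each $b\ne1$ contributes at least $6\mu(1-\mu)/T$ to $Z$, and $b=1$ contributes at least $6\mu/T^2$.
- If $T\ge2$, then $Z\ge6(d-2)\mu(T-1)/T^2$.

Thus $Z\ge\chi$ always, and $Z\ge1.6\chi$ in rows 1–4. Also $M^*\ge1.8$ in rows 1–4. In rows 1–3, this last bound uses $\ell\le1-0.9\mu$.

**Proof of (9) for $d\le5$ and $\xi\le1$.** Since $\mathcal E^d\le\xi$, it suffices to find $\kappa$ with $M_\kappa\ge\kappa/2\ge\zeta$.

- In rows 1–4 take $\kappa=3.6$. Use $\pi_3+1.44(1-1/T)\ge2+(T-1)/8$ and $\chi\le\min\{0.5,1.4(T-1)\}$.
- In rows 5–6 take $\kappa=3$. Use $\pi_3+1.5(1-1/T)\ge2.16$.
- For $d=4$ take $\kappa=2$. Use $\pi_4+\frac43(1-1/T)\ge1.87$.
- For $d=5$ take $\kappa=1$. Use $\pi_5-\chi\ge0.6$.

**Proof of (9) for $d\le5$ and $1\le\xi\le5$.** Take $\kappa=6$. As $\pi_d$ decreases in $T$, we have $M_6\ge\zeta$ in every row, and $M_6\ge1.31$ in row 7. The function $\mathcal E^d$ is convex for $\sqrt\xi\le2(d-1)/3$ and concave afterwards. With $\xi=1+x$, this gives
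$$\mathcal E^3\le1+\tfrac53x,\qquad\mathcal E^4\le\min(1+3.1x,\ 1.31+3x),\qquad\mathcal E^5\le1+6.11x .$$
These bounds prove (9).

**Conclusion for $d\le5$.** According to which term defines $\beta$, the quantity $\Omega\beta^{d-1}$ is at least
$$\Omega_-\beta_+^{d-1},\qquad\psi_-^d\,\Gamma_0(\mu_d)(\tfrac12+c\mu_d)^{d-1},\qquad\text{or}\qquad\psi_-(2/d)^{d-1}.$$
Inserting these in (10) gives column I. The only minimization is over $\mu_d$, and for each branch of $\zeta$ the function is convex in $\log\mu_d$. In the two tightest rows, the minimum of $\Gamma_0(\mu)(\frac12+1.4\mu)^{d-1}$ exceeds $0.929$ for $d=3$ and $0.817$ for $d=4$. It occurs near $\sqrt\mu=0.39$ and $0.37$, respectively.

**Dimensions $d\ge6$.** Here $\beta=\min(\frac12,2/T)$. For every $\kappa$ we have $M_\kappa\ge\min(2,\pi_d-\chi)\ge1/8$, and $M_\kappa\ge0.68$ when $d=6$. Use $\kappa=2\zeta$ for $\xi\le1$, and use $\kappa=6$ and convexity for $\xi\ge1$. Then (9) holds with $\zeta=1/4$ for $d=6$, and with $\zeta=11\,\mathcal E(5)^{-d}$ for $d\ge7$.

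For $d=6$, (10) gives $\Pi\ge1.4$. For $d\ge7$, note that $g(\eta)\psi\ge(1+d\eta)/(2d\sqrt\eta)\ge d^{-1/2}$. Hence
$$\Pi\ge\frac{44\,k_d}{\mathcal E(5)^d(1+\sqrt d)^2}\min\Big(\frac2d,\frac1{2\sqrt d}\Big)^{d-1}.$$
This exceeds $1.7$ at $d=7$ and increases with $d$, since $k_{d+1}/k_d=2^d$.

#### B.4 Case II: $d\ge3$ and $\beta v>1/2$

This case requires $c>0$. It implies
$$H:=\sum_am_a^2(1-\mu_a)=1-t-u\le\frac{2c\mu_d}{1+2c\mu_d}.\tag{11}$$
Let $\theta=\frac23\log4$, so that $\theta/4<0.2311$. For $b\ge\frac12$, concavity gives $\log(b/2)\ge-\theta(2-b)_+$. Since $2I-B\preceq(F+G/2)(F+G/2)^*$, we obtain $\log\Delta\ge-\theta\|F+G/2\|^2$.

Put $K_d=\log(k_d2^d)-\theta(d-1)$ and $\vartheta_a=\mu_a/T$. Then (2), (3) and (5) give
$$\log\Pi\ge K_d+\log\Omega-0.2311\Big(T-\frac1T\Big)-\sum_{a\ge2}m_a^2(1-\mu_a)\Big\{\frac{0.2311}{\vartheta_a}+0.2311-3(1-\vartheta_a)^2\Big\}.$$
The expression in braces is negative on $[0.11,0.5]$, by convexity. Below $0.11$ it is at most $0.2311/\vartheta_a-2.14$. With (11),
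$$\log\Pi\ge K_d+\log\Omega-0.2311(T-1/T)-2c\,(0.2311T-2.14\mu_d)_+ .$$

Replace $T$ by the right endpoint of its row. If the last term vanishes, use $\Omega\ge\Omega_-$. Otherwise use $\Omega\ge\psi_-^d\Gamma_0(\mu_d)$ and minimize $\log\Gamma_0(\mu)+4.28c\mu$, which is convex in $\log\mu$. For $d=3$ and $c=1.4,\,0.75,\,0.68,\,0.5$, the minima exceed $1.463$, $1.08$, $1.03$ and $0.87$. This procedure gives column II.

#### B.5 Dimension two

Here $T=1+\eta$ and $\Omega=T^5/\{2\sqrt\eta(1+\sqrt\eta)^4\}$. This function decreases to a minimum above $0.589$, near $\eta=0.324$, and then increases. By (2), $\Pi\ge\Omega\det\mathcal B_0/e^2$.

The operator $\mathcal B_0$ is $2\times2$. The components in Lemma 3 show that the squared operator norm of $G$ is $(m_1^2\eta+m_2^2)/T=\|G\|^2/2$. The eigenvalues of $\mathcal B_0$ therefore have real parts between
$$\gamma=\min(\tfrac12,\beta\nu_0)\qquad\text{and}\qquad U=2+(\eta+H)/(4T),$$
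where $H=m_2^2(1-\eta)$. It follows that
$$\det\mathcal B_0\ge\max\{\gamma(\operatorname{tr}\mathcal B_0-\gamma),\ U(\operatorname{tr}\mathcal B_0-U)\}.$$

**Suppose $\beta\nu_0\le\frac12$.** We have $\operatorname{tr}\mathcal B_0=Y+\|F-G\|^2/8$. By (6)–(8), the inequality $\operatorname{tr}\mathcal B_0-\beta\nu_0\ge\zeta\nu_1$ holds provided
$$\frac{5+\eta}2\ge(\beta+\zeta)\ell,\qquad\frac12+(2-\beta-\zeta)T+2\zeta\mu-\frac23\zeta^2\mu^2\ge0\quad(\mu=\eta,1).$$
These conditions hold with $\zeta=2$ for all $\eta$, and with $\zeta=2.12$ on $[0.1,0.6]$. After clearing denominators they are concave on each side of $0.23$, so checking endpoints suffices. Thus $\Pi\ge\Omega\beta\zeta$.

Now $\psi^2>0.47$, while $g(\eta)\beta\ge1.11$ for $\eta\le0.1$ and $g(\eta)\beta\ge1.045$ for $\eta\le0.23$. For larger $\eta$ we have $\beta=0.822$ and $\Omega>0.589$, with $\Omega>0.68$ when $\eta\ge0.6$. In each range, $\Pi>1.02$.

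**Suppose $\beta\nu_0>\frac12$.** Put $D=\eta/4+HT/(4\eta)$. Then (5) gives $\operatorname{tr}\mathcal B_0\ge1+U-D$, and (11), which also holds here, gives $D\le0.7$. Using (3),
$$\Pi\ge\Omega\,\frac{\max\{U(1-D),\ (\frac12+U-D)/2\}}{(1-H/T^2)^2}.$$
The two terms in the maximum agree at $H_*=\eta(2-\eta)/T$. On $[0,H_*]$ the first term is concave and the denominator is convex, so it suffices to check the endpoints.

At $H=0$ the bound exceeds $1.04$, by the two lower bounds for $\Omega$ just used. At $H_*$ it equals
$$\Omega\Big(1+\frac{3\eta}{8T^2}\Big)\Big/e_*^2,\qquad e_*=1-\frac{\eta(2-\eta)}{T^3}.$$
Each of these three factors is monotone or has one turning point. Cut $[0,1]$ at $0.055$, $0.08$, $0.12$, $0.15$, $0.18$, $0.22$, $0.5$ and $0.7$. Bounding the factors separately on the nine intervals gives
$$1.19,\ 1.16,\ 1.02,\ 1.02,\ 1.02,\ 1.01,\ 1.01,\ 1.03,\ 1.06 .$$

For $H\ge H_*$, use the second term with $U$ frozen at its value at $H_*$. This term is at least $0.9$. If $\eta\ge0.08$, then $T^3e_*\le14.4\eta$, so the resulting bound increases with $H$. If $\eta\le0.08$, the first two intervals give $0.9\,\Omega/e_*^2>1.04$. This proves Proposition 1. ∎

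### Appendix C. Proof of Theorem 1

Put $\Theta=np/(\sigma\delta)$. All implied constants are absolute and independent of $c_0$. The centered columns $z_i$ almost surely span a space of dimension $r$, in which we work. Assume for now that initially $t\ge\Theta^{-O(1)}$. This is verified in Step 5.

**Step 1: a nonsingular approximation.** Give $x_i$ weight $(1-\varepsilon)/p$, and add the point $-x_i$ with weight $\varepsilon/p$. The true iteration has $\varepsilon=0$.

For an original point, $w_i^2=\operatorname{Var}(x_i\cdot x)$ and $h_i=E(1-x_i\cdot x)\ge t/2$. Hence
$$h_i^2/(2p)\le w_i^2\le E(1-x_i\cdot x)^2\le2ph_i^2+4\varepsilon .$$
If $\varepsilon\le t^2/16$, Lemma 1 gives $t'\ge\rho'^2/p\ge1/(12p^2)$. Thus, when $\varepsilon$ is below a sufficiently high power of $1/\Theta$, all iterates are defined and satisfy $t,w_i\ge\Theta^{-O(1)}$.

Between such states, one step is $\Theta^{O(1)}$-Lipschitz in $(R,\varepsilon)$. Fix $K$ to be a sufficiently large absolute power of $\Theta$, and take $\varepsilon=K^{-k-3}$. Up to time $k$, the true and modified correlation matrices then differ by at most $K^{-2}$ in operator norm.

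Let $s_1\ge\dots\ge s_r$ be the eigenvalues of $S=Exx^T$, which are the leading eigenvalues of $R/p$. We have $\varepsilon S\preceq C\preceq S$ and $S'=C^{1/2}E(xx^T/w^2)C^{1/2}$. Therefore
$$\varepsilon s_a\le\lambda_a\le s_a,\qquad\varepsilon s_a^2\le s_a'\le Ks_a^2,\qquad s_a'\le K\lambda_a.\tag{12}$$
In particular, Lemma 2 applies to the modified iteration. We use that iteration in Steps 2–4.

**Step 2: numerical rank.** Let $d_j$ be the number of $s_a\ge K^{-2}$ at time $j$. By (12), $d_j$ is nonincreasing, and the remaining eigenvalues decay doubly exponentially.

Let $\tau=K^{-c_3r}$, with $c_3$ a large absolute constant. Call step $j$ *regular of rank $d$* if $d_j=d_{j+1}=d$ and $s_{d+1}\le\tau$ at time $j$. Here $s_{r+1}=0$.

An orbit with $d_k\ge2$ splits into at most $3r$ consecutive blocks. Each block consists either of regular steps of one rank $d\ge2$, or of irregular steps. There are $O(r^2)$ irregular steps in all. We assign $d=1$ to the irregular blocks.

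**Step 3: the Jacobian of a block.** For a positive definite matrix $P$, define
$$\varpi_a(P)=\sum_{b\le a}\log\lambda_b(P)-\frac ar\log\det P,\qquad L_d(\varpi)=\frac{d+1}2\varpi_d+\sum_{a>d}\varpi_a .$$
Note that $\varpi_r=0$, and that $\exp L_d\{\varpi(P)\}=\prod_{a<b,\,b>d}\{\lambda_a(P)/\lambda_b(P)\}^{1/2}$. Since $2g(\mu)\ge\mu^{-1/2}$,
$$J\ge2^{r-d}\exp[L_d\{\varpi(C)\}]\,\hat J,\qquad\hat J=k_d2^d\Delta\prod_{a<b\le d}g(\lambda_b/\lambda_a).$$
Always $B\succeq(t/2)I$ and $Y\ge0$. The eigenvalue constraints in B.3 thus give $\Delta\ge(t/4)^{4r/3}$, so $\hat J\ge\Theta^{-O(r)}$.

At a regular step, $\lambda_d\ge K^{-3}$ by (12). All points lie within $\Theta^{O(1)}\sqrt\tau$ of the leading $d$-dimensional eigenspace of $S$. The lower bound on $\lambda_d$ implies the same for that of $C$. Project the points on the latter space and normalize. We compare $\hat J$ with the Jacobian of this $d$-dimensional configuration.

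Expand $(F+G)F^*$ in the symmetric basis of Lemma 3, subtracting the term for $I/\sqrt t$. For a basis element $A$ with an index above $d$, both $x\cdot Ay$ and $m\cdot Ay$ have $L^2$ norm at most $\Theta^{O(1)}\sqrt\tau$. When both indices exceed $d$, this uses $Ey_b^2=\lambda_b$.

The sum of the other terms depends on the points with Lipschitz constant $\Theta^{O(1)}$. It involves only polynomials, $1/t$, and the inverse of $A\mapsto AC+CA$ on the leading block. The two operators thus differ by at most $\Theta^{O(1)}\sqrt\tau$ in trace norm, and each has trace norm at most $2r$. Their values of $\Delta$ differ by at most $\Theta^{O(r)}\sqrt\tau$.

The values of $\rho$, $\rho'$ and the leading eigenvalues differ by at most $\Theta^{O(1)}\tau^{1/8}$. For large $c_3$, Proposition 1 therefore gives $\hat J(\rho'/\rho)^{2d}\ge1.005$.

Label a block of length $M$ by the integers $v_a=\lceil\sum_j\varpi_a(C_j)\rceil$, $d\le a<r$, where the sum runs over its steps. Put $v_r=0$. The ratios $\rho'/\rho$ telescope, so the Jacobian of a regular block is at least
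$$\Theta^{-O(r)}\,2^{M(r-d)}\exp\{L_d(v)\}\,1.005^M.\tag{13}$$
For an irregular block, replace $1.005^M$ by $\Theta^{-O(rM)}$.

**Step 4: counting endpoints.** Represent $\mathcal P_r$ by matrices of determinant one, with distance $\|\log(P^{-1/2}QP^{-1/2})\|_{\rm op}$. Choose a maximal 1-separated set containing $I$, and call the unit balls about its points *cells*. Balls of radius $1/2$ and $1$ have volumes between $\Theta^{-O(r^2)}$ and $\Theta^{O(r^2)}$.

Fix the starting cell of a block, its length $M$, and $d$. We claim:

(a) There are at most $2^{M(r-d)}(\Theta k)^{O(r)}$ possible labels $v$.

(b) For each label, the endpoints meet at most $(\Theta k)^{O(r^2)}\exp L_d(v)$ cells.

For (a), the starting cell determines each initial $\log s_a$ up to $O(1)$. By (12), $j$ steps later $\log\lambda_a$ equals $2^j$ times this value, up to $O\{2^j\log(K/\varepsilon)\}$. Each $v_a$ therefore takes at most $2^M(\Theta k)^{O(1)}$ values.

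For (b), it suffices to bound the volume of the set of $Q$ within distance 2 of an endpoint. Change basis so that the starting cell has center $I$, and rescale the $z_i$ to unit length. Norms of exterior powers are submultiplicative, so $\varpi_a(Q)\le v_a+O(r)$.

In terms of the eigenvectors and the logarithmic eigenvalues $l_a$ of $Q$, the invariant volume has density proportional to $\prod_{a<b}\sinh\{(l_a-l_b)/2\}$ (Muirhead, 1982, Theorem 3.2.17). Bound the factors with $b>d$ by exponentials. The volume element is then at most
$$\Theta^{O(r^2)}\exp\{L_d(\varpi)\}\;d\varpi_d\cdots d\varpi_{r-1}\;dU\;d\mathrm{vol}_{\mathcal P_d}(Q_{\rm top}).$$
Here $U$ is a uniformly distributed orthonormal frame, and $Q_{\rm top}$ is the leading $d\times d$ spectral block in that frame. The integral over $\varpi$ is at most $\exp\{L_d(v)+O(r^2)\}$. This proves (b) for $d=1$.

For a regular block, restore the scale produced by $\Phi$. Each step multiplies $z_i^TQz_i$ by $w_i^2$, so
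$$K^{-M}\lesssim z_i^TQz_i\lesssim1.$$
Exterior powers also give $\lambda_{d+1}(Q)\lesssim\tau^{M/r}=K^{-c_3M}$. The lower spectral block thus contributes negligibly to every $z_i^TQz_i$. Consequently, under $Q_{\rm top}$, the correlation matrix of the projected $z_i$ has $d$th eigenvalue at least $\Theta^{-O(1)}$.

By the Cauchy–Binet formula, some $d$ of these vectors have a correlation matrix $R_*$ with determinant at least $\Theta^{-O(r)}$. Fix $U$ and one of the at most $p^r$ choices of vectors, and use those vectors as a basis. Then $Q_{\rm top}=DR_*D$ with $D$ positive diagonal. Up to a factor $\Theta^{O(r^2)}$, the volume element of $\mathcal P_d$ is
$$(\det R_*)^{-(d+1)/2}\,dR_*\prod_{a=2}^d d\log(D_a/D_1).$$
Each logarithm has range $O(M\log K)$. The integral is thus at most $(\Theta k)^{O(r^2)}$, proving (b).

Now consider orbits that start in the cell about $I$ and have $d_k\ge2$. There are at most $(rk)^{O(r)}$ divisions into blocks with assigned ranks. Fix a division, together with all labels and endpoint cells. Since $\Phi^k$ is injective, the corresponding initial points have volume at most that of one cell, divided by the product of the bounds (13).

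Sum over labels and cells using (a) and (b). The factors $2^{M(r-d)}$ and $\exp L_d(v)$ cancel in each block. We obtain
$$\mathrm{vol}\{Q\text{ in the initial cell}:d_k\ge2\}\le(\Theta k)^{O(r^3)}\,1.005^{-k}.\tag{14}$$

**Step 5: from volume to noise.** The $z_i$ are independent Gaussian vectors in $\mathbb R^{n-1}$, with covariance $\sigma^2I$ and means of norm at most $\sqrt n$. Let $V$ be an independent standard Gaussian symmetric matrix, and put $Q=I+\Theta^{-c_4}V$, with $c_4$ a large absolute constant.

With probability at least $1-\delta/4$, the Frobenius norm of $V$ is at most $\Theta$. Given any such $V$, the Gaussian relative entropy formula and Pinsker's inequality put the laws of $(Q^{1/2}z_i)_i$ and $(z_i)_i$ within total variation $\delta/4$. It therefore suffices to study the data $Q^{1/2}z_i$.

Since $n-1\ge2$, with probability at least $1-\delta/4$ the vector $z_2$ has norm at most $\Theta^{O(1)}$ and distance at least $\Theta^{-O(1)}$ from the line through $z_1$. Then $t\ge\Theta^{-O(1)}$ throughout the initial cell, as assumed.

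Condition on such $z_i$. The restriction of $V$ to their span is again standard Gaussian. On the event above for $V$, the restriction of $Q$ lies in the initial cell and has density at most $\Theta^{O(r^2)}$ there. By (14), the probability of this event together with $d_k\ge2$ is at most $(\Theta k)^{O(r^3)}1.005^{-k}$. This is below $\delta/4$ when $c_0$ is large enough.

Hence, with probability at least $1-\delta$, the true iteration satisfies the bounds of Step 1 and has $s_2\le2K^{-2}$ at time $k$. By (12), $Ks_2\le(2/K)^{2^j}$ at time $k+j$.

Removing the leading spectral component of a correlation matrix leaves entries at most $ps_2$ in absolute value. The matrix is therefore within $2ps_2$, entrywise, of some $ss^T$ with $s\in\{-1,1\}^p$. Both signs occur, because $t\ge1/(12p^2)$. Since $ss^T$ is fixed, the Lipschitz bound of Step 1 shows that the same sign matrix serves at all later times. This proves Theorem 1. ∎

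### Appendix D. Proof of Theorem 2

Identify the space of centered columns with $\mathbb C$, and let the columns of $X^0$ be the $p$th roots of unity. By rotational symmetry, the empirical moments $Ex$ and $Ex^2$ have expectation zero. By independence, their variances are $O(\sigma^2/p)$. With probability at least $1/2$, the initial value of $a=|Ex|+|Ex^2|$ is therefore $O(\sigma/\sqrt p)$.

We have $C=I/2+O(a)$. While $a$ is below a small absolute constant, step (1) moves each point by $O(a)$, so $a'=O(a)$. Thus $a\le1/2$ for at least $c_1\log(p/\sigma)-c_2$ steps.

During these steps, the second eigenvalue of $R_j$ is $p(1-|Ex^2|)/2\ge p/4$. Its entrywise distance from every rank-one matrix is then at least $1/4$. ∎
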